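# SHARP CONVERGENCE DOMAINS OF MULTISPLITTING METHODS WITH PREWEIGHTING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Han and Yun proved that an SSOR-like multisplitting method with preweighting converges for an $H$-matrix $A$ when $0<\omega<2/(1+\alpha)$, where $\alpha$ is the spectral radius of the modulus of the Jacobi matrix. For the same splittings, we obtain an explicit interval in terms of a bound for $\alpha$ and a measure of the imbalance between the two sweeps. No longer interval is possible in terms of these two numbers. It follows that the method converges on the Neumaier–Varga interval. With the usual triangular splitting of the blocks, it converges on a strictly longer interval if $A$ is irreducible and structurally symmetric with $\alpha>1/2$, and for all $0<\omega<2$ if $|A|$ is symmetric. For $0<\omega<2$, we also give necessary and sufficient conditions for the AOR-like and SSOR-like methods to converge on a whole equimodular class. Finally, the results are applied to a preconditioner and to two convection–diffusion problems.

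*2020 Mathematics Subject Classification.* 65F10, 65F08.

*Key words and phrases.* multisplitting method, preweighting, $H$-matrix, SSOR method, equimodular matrices.

## 1. Introduction

This paper concerns the use of multisplittings with preweighting to solve

$$Ax=b,\qquad x,b\in\mathbb C^n, \tag{1}$$

where $A\in\mathbb C^{n\times n}$ is an $H$-matrix.

Absolute values and inequalities between vectors or matrices are taken entrywise. We write $X\prec Y$ if $Y-X$ is Hermitian positive definite. The symbols $\rho(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral radius, the Euclidean or spectral norm, and the Frobenius norm, and $\mathbf 1$ is the vector of ones. A matrix is *structurally symmetric* if its zero pattern is symmetric. When $D=\operatorname{diag}(A)$ is nonsingular, put

$$J=I-D^{-1}A,\qquad \alpha=\rho(|J|).$$

The matrix $A$ is an *$H$-matrix* if $D$ is nonsingular and $\alpha<1$. We use the Perron–Frobenius theory as presented in [12].

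The multisplittings considered here are due to White [14], and were studied for $H$-matrices by Frommer and Mayer [6]. Han and Yun [9] proved convergence of their AOR-like version for $0<\gamma\le\omega<2/(1+\alpha)$, and of their SSOR-like version for $0<\omega<2/(1+\alpha)$.

More is known about the ordinary SSOR method. Its interval $0<\omega<2/(1+\alpha)$, found by Alefeld and Varga [2], was enlarged by Neumaier and Varga [10] to the best interval that depends on $\alpha$ alone. Hadjidimos and Neumann [7] examined the endpoint. Larger domains are known for red-black matrices [1] and for $p$-cyclic matrices [8, 13]. Our main result, Theorem 2.11, improves the SSOR-like theorem of [9]. It also goes beyond [10] for the ordinary SSOR method, without requiring a cyclic structure.

Section 2 contains the convergence and sharpness theorems. Section 3 estimates the convergence factor and the spectrum of the associated preconditioned matrix. Section 4 treats the two model equations of [9], and Section 5 records the limits of the results.

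## 2. Convergence domains of multisplitting methods with preweighting

Let $\ell\ge1$. Partition $A$ into square diagonal blocks $A_1,\dots,A_{\ell+1}$ and off-diagonal blocks $-C_{ij}$. As in [9], we assume throughout that

$$A_k=D_k-L_k-V_k,\qquad |L_k+V_k|=|L_k|+|V_k|, \tag{2}$$

where $D_k=\operatorname{diag}(A_k)$ and $L_k$ is strictly lower triangular. We call (2) *standard* if every $V_k$ is strictly upper triangular. For $0<\omega<2$, set

$$r=\omega-1,\qquad \sigma=\omega(2-\omega)=1-r^2,\qquad s=\frac{2-\omega}{\omega}.$$

The *AOR-like* and *SSOR-like* methods use, respectively,

$$B_k=\frac1\omega(D_k-\gamma L_k),\qquad B_k=\frac1\sigma(D_k-\omega L_k)D_k^{-1}(D_k-\omega V_k).$$

For $1\le k\le\ell$, obtain $M_k$ from $\operatorname{diag}(B_1,\dots,B_{\ell+1})$ by inserting $-C_{\ell+1,k}$ in block position $(\ell+1,k)$. Let $E_k$ be block diagonal, with $I$ in position $k$, $e_kI$ in position $\ell+1$, and zeros elsewhere, where $e_k\ge0$ and $\sum e_k=1$. The iteration for (1) and its iteration matrix are

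$$x_{i+1}=x_i+G_0(b-Ax_i),\qquad G_0=\sum_{k=1}^{\ell}M_k^{-1}E_k,\qquad H_0=I-G_0A.$$

The ordinary SSOR method for a matrix $A_1$ is included by taking $A=\operatorname{diag}(A_1,I_\ell)$ and the standard splitting.

The next two results are quoted for comparison and are not used in the proofs.

**Theorem 2.1** ([9, Theorems 2.3 and 2.6]). *Let $A$ be a real $H$-matrix and $0<\omega<2/(1+\alpha)$. Then $\rho(H_0)<1$ for the SSOR-like method, and also for the AOR-like method if $0<\gamma\le\omega$.*

**Theorem 2.2** ([10]). *The ordinary SSOR method converges for an $H$-matrix if*

$$0<\omega<\omega_{NV}(\alpha):=\frac{2}{1+\sqrt{\max\{0,2\alpha-1\}}}.$$

*No larger bound depending only on $\alpha$ has this property.*

Let $M$ be obtained from $\operatorname{diag}(B_1,\dots,B_{\ell+1})$ by inserting all the blocks $-C_{\ell+1,k}$. Only block rows $k$ and $\ell+1$ of $M_k^{-1}E_k$ can be nonzero, and $M$ agrees with $M_k$ in the corresponding block columns. Hence $MG_0=\sum E_k=I$, as observed in [9].

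Write $J=L+V+W+K$, where $DL=\operatorname{diag}(L_k)$, $DV=\operatorname{diag}(V_k)$, $DK$ consists of the blocks $C_{\ell+1,k}$, and $DW$ consists of the other blocks $C_{ij}$. Put $C=|W|+|K|$, so that $|J|=|L|+|V|+C$. With $B=D^{-1}M$, the two methods have

$$H_0=I-B^{-1}(I-J),\qquad
B=\frac{I-\gamma L}{\omega}-K\quad\text{or}\quad B=\frac{(I-\omega L)(I-\omega V)}{\sigma}-K. \tag{3}$$

Let $S=(L,V,W,K)$. Denote by $\mathcal D(S)$ the set of complex quadruples $S'=(L',V',W',K')$ with

$$|L'|\le|L|,\quad |V'|\le|V|,\quad |W'|\le|W|,\quad |K'|\le|K|.$$

The *equimodular class* $\mathcal E(S)$ is the subset where all four are equalities. For the standard splitting it represents exactly the matrices $A'$ with $|A'|=|A|$. Each $S'$ determines $J'=L'+V'+W'+K'$, and then $B'$ and $H_0'$ by (3). We call $S'$ *convergent* if $B'$ is nonsingular and $\rho(H_0')<1$. Finally, let

$$\chi_{S'}(\lambda)=\det\big((\lambda-1)B'+I-J'\big).$$

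This equals $\det B'\det(\lambda I-H_0')$ when $B'$ is nonsingular.

**Lemma 2.3.** *Let $A$ be an $H$-matrix and $0<\omega<2$. For either method, the following are equivalent.*

(a) *Every member of $\mathcal D(S)$ is convergent.*

(b) *Every member of $\mathcal E(S)$ is convergent.*

(c) *$\chi_{S'}(\lambda)\ne0$ for all $S'\in\mathcal D(S)$ and $|\lambda|=1$.*

*Proof.* Clearly (a) implies (b). Assume (b), and let $m_{\mathcal D}(\lambda)$ and $m_{\mathcal E}(\lambda)$ be the minima of $|\chi_{S'}(\lambda)|$ over the two sets. Both are continuous, and $m_{\mathcal E}>0$ on the unit circle. The set $\mathcal D(S)$ is a closed polydisc with distinguished boundary $\mathcal E(S)$. By the maximum principle for $1/\chi$, the quotient $m_{\mathcal D}/m_{\mathcal E}$ takes only the values $0$ and $1$. It is nonzero at $\lambda=1$, since $\rho(J')\le\alpha<1$. Thus it equals $1$ on the whole circle, which gives (c).

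Assume (c). By the argument principle, the number of zeros of $\chi_{tS'}$ in the open unit disc is independent of $t\in[0,1]$. At $t=0$ there is an $n$-fold zero at $1-\omega$ or at $r^2$, according to the method. Hence $\chi_{S'}$ has $n$ zeros in the disc. Its degree is at most $n$, and its coefficient of $\lambda^n$ is $\det B'$. This proves (a). $\square$

For the AOR-like method, the lemma can be combined directly with the argument behind Varga's minimal Gerschgorin sets [11].

**Theorem 2.4.** *Let $A$ be an $H$-matrix, $0<\omega<2$ and $\gamma\in\mathbb R$. The AOR-like method converges for every member of $\mathcal E(S)$ if and only if*

$$\rho\Big(\sqrt{\omega^2+\gamma(\gamma-\omega)t}\,|L|+\omega(|V|+C)\Big)<\sqrt{\omega^2+(1-\omega)t}\qquad(0\le t\le4). \tag{4}$$

*Condition (4) holds if $\alpha\max\{\omega,|2\gamma-\omega|\}<2-\omega$. For $\gamma=\omega$, it is equivalent to $\omega<2/(1+\alpha)$.*

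*Proof.* Let $|\lambda|=1$, $t=|\lambda-1|^2$, $a=\lambda-1+\omega$ and $c=\gamma(\lambda-1)+\omega$. Then $|a|^2=\omega^2+(1-\omega)t>0$ and $|c|^2=\omega^2+\gamma(\gamma-\omega)t$. Moreover,

$$\omega^n\chi_{S'}(\lambda)=\det(aI-Q'),\qquad Q'=cL'+\omega(V'+W'+\lambda K').$$

Put $Q=|c||L|+\omega(|V|+C)$, so that $|Q'|\le Q$. If $\rho(Q)<|a|$, the determinant is nonzero. Otherwise some $S'\in\mathcal D(S)$ has $Q'=aQ/\rho(Q)$, and the determinant vanishes. Lemma 2.3 gives the criterion.

If $\alpha\max\{\omega,|2\gamma-\omega|\}<2-\omega$, the inequalities $\alpha^2|c|^2<|a|^2$ and $\alpha^2\omega^2<|a|^2$ hold at $t=0$ and $t=4$. They are affine in $t$, so they hold throughout and imply (4). For $\gamma=\omega$, necessity follows by taking $t=4$. $\square$

Thus the moduli of the entries cannot justify a longer interval than that of Theorem 2.1 for the SOR-like method. For the SSOR-like method they can. We consider only that method from now on.

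**Definition 2.5.** Let $0<\beta<1$ and $0\le\varepsilon\le\beta$. We say that $S$ has *type $(\beta,\varepsilon)$* if there are matrices $\bar L\ge|L|$, $\bar V\ge|V|$, $\bar C\ge C$ and vectors $u,z>0$ such that $\bar J=\bar L+\bar V+\bar C$ satisfies

$$\bar Jz\le\beta z,\qquad \bar J^Tu\le\beta u, \tag{5}$$

and

$$\left|\frac{(\bar L^Tu)_i}{u_i}-\frac{(\bar Vz)_i}{z_i}\right|\le\varepsilon\qquad(1\le i\le n). \tag{6}$$

Condition (5) implies $\alpha\le\beta$, and it places both quotients in (6) in $[0,\beta]$.

**Example 2.6.** Let $A$ be an $H$-matrix, and take $\bar L=|L|$, $\bar V=|V|$, $\bar C=C$.

(a) For $\alpha<\beta<1$, the vectors $z=(\beta I-|J|)^{-1}\mathbf 1$ and $u=(\beta I-|J|^T)^{-1}\mathbf 1$ show that $S$ has type $(\beta,\beta)$.

(b) If $A$ is irreducible, the Perron vectors of $|J|$ give a type $(\alpha,\varepsilon)$. Suppose also that $A$ is structurally symmetric and the splitting is standard. Then one quotient in (6) vanishes exactly when the other does, so we can take $\varepsilon<\alpha$.

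(c) Suppose that $|A|$ is symmetric and the splitting is standard. Take $z$ as in (a) and $u=|D|z$. Since $|J|^T|D|=|D||J|$ and $|L|^T|D|=|D||V|$, the type is $(\beta,0)$.

Put $\kappa=\beta(\beta-\varepsilon)$, and define $\tau=\tau(\beta,\varepsilon)$ by the first applicable line of

$$\tau=\begin{cases}
0,&\varepsilon\le1-\beta,\\[2pt]
\beta^2-(1-\varepsilon)^2,&\varepsilon\le1-\beta^2,\\[2pt]
\dfrac{\beta^2\varepsilon^2}{1-\beta^2},&\beta^2\varepsilon^2\le(1-\beta^2)(1-2\beta\varepsilon),\\[8pt]
2\kappa-1+2\sqrt{\kappa^2-\kappa+\beta\varepsilon},&\text{otherwise.}
\end{cases} \tag{7}$$

Our convergence bound will be

$$\hat\omega(\beta,\varepsilon)=\frac{2}{1+\sqrt{\tau(\beta,\varepsilon)}}.$$

The first step is to remove the product $LV$ from the eigenvalue problem. For $|\lambda|=1$, let

$$\mu=\frac{\omega(\lambda-r)}{\lambda-r^2},\qquad \nu=\frac{\sigma}{\lambda-r^2},\qquad
T_\lambda=\begin{pmatrix}\mu&\lambda\nu\\ \nu&\mu\end{pmatrix},$$

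$$\mathcal T_\lambda=\begin{pmatrix}\mu I&\lambda\nu I\\ \nu I&\mu I\end{pmatrix},\qquad
\mathcal N=\begin{pmatrix}|L|&C\\0&|V|\end{pmatrix},\qquad
\mathcal N'=\begin{pmatrix}L'&W'+\lambda K'\\0&V'\end{pmatrix}.$$

**Lemma 2.7.** *Let $0<\omega<2$ and $|\lambda|=1$. Then*

$$\det(I-\mathcal N'\mathcal T_\lambda)=\nu^n\chi_{S'}(\lambda). \tag{8}$$

*Moreover, $\chi_{S'}(\lambda)=0$ for some $S'\in\mathcal D(S)$ if and only if there is a nonzero $w\in\mathbb C^{2n}$ with*

$$|w|\le\mathcal N|\mathcal T_\lambda w|. \tag{9}$$

*Proof.* The two lower blocks of $I-\mathcal N'\mathcal T_\lambda$ are $-\nu V'$ and $I-\mu V'$. They commute, so its determinant is that of

$$I-\mu(L'+V')+(\mu^2-\lambda\nu^2)L'V'-\nu(W'+\lambda K').$$

Since

$$\det T_\lambda=\mu^2-\lambda\nu^2=\frac{\omega^2(\lambda-1)}{\lambda-r^2}, \tag{10}$$

comparison with (3) shows that this matrix is $\nu((\lambda-1)B'+I-J')$. This proves (8).

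A solution of $w=\mathcal N'\mathcal T_\lambda w$ satisfies (9). Conversely, assume (9), put $a=\mathcal T_\lambda w$, and set

$$\mathcal N'_{ij}=\mathcal N_{ij}\,\frac{w_i}{(\mathcal N|a|)_i}\,\frac{\overline{a_j}}{|a_j|}, \tag{11}$$

where $0/0=0$. Then $|\mathcal N'|\le\mathcal N$ and $\mathcal N'a=w$. Every matrix with $|\mathcal N'|\le\mathcal N$ comes from a member of $\mathcal D(S)$. $\square$

For $l,v\in[0,1]$, let

$$\Lambda_1=\operatorname{diag}(1-v,v),\qquad \Lambda_2=\operatorname{diag}(l,1-l),\qquad Z_\lambda(l,v)=\Lambda_2^{1/2}T_\lambda\Lambda_1^{1/2}.$$

We associate with $(l,v)$ the numbers $m=l+v-2lv$ and $d=|l-v|$, and define

$$\begin{aligned}
\Phi(t,m,d)&=(1+t)^2-4\beta^2\big(t+(1-t)m\big)+4\beta^4(m^2-d^2)\\
&=(1-t-2\beta^2m)^2+4(1-\beta^2)t-4\beta^4d^2.
\end{aligned} \tag{12}$$

**Lemma 2.8.** *Let $0<\beta<1$ and $0<\omega<2$. If $\Phi(s^2,m,d)>0$, then $\beta\|Z_\lambda(l,v)\|<1$ for all $|\lambda|=1$. If $\Phi(s^2,m,d)<0$, then $\beta\|Z_{-1}(l,v)\|>1$.*

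*Proof.* For real $a$ and $|\lambda|=1$, we have $|\lambda-a|^2=(1-a)^2+a|\lambda-1|^2$. Hence $\xi=|\lambda-1|^2/|\lambda-r^2|^2$ is smallest at $\lambda=1$ and largest at $\lambda=-1$. The same identity and (10) give

$$|\nu|^2=1-r^2\xi,\qquad |\mu|^2=|\nu|^2+\omega^2r\xi,\qquad |\det T_\lambda|^2=\omega^4\xi.$$

Also,

$$\|Z_\lambda\|_F^2=m|\mu|^2+(1-m)|\nu|^2,\qquad |\det Z_\lambda|^2=\frac{m^2-d^2}{4}|\det T_\lambda|^2.$$

Therefore

$$\Delta(\lambda):=\det(I-\beta^2Z_\lambda^*Z_\lambda)=1-\beta^2\|Z_\lambda\|_F^2+\beta^4|\det Z_\lambda|^2$$

is an affine function of $\xi$. At the two extremes,

$$T_1=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad T_{-1}=\frac{2}{1+s^2}\begin{pmatrix}1&s\\-s&1\end{pmatrix}. \tag{13}$$

Thus $\|Z_1\|=1$, $\Delta(1)=1-\beta^2$ and $\Delta(-1)=\Phi(s^2,m,d)/(1+s^2)^2$.

If $\Phi>0$, then $\Delta>0$ on the unit circle. The continuous function $\beta\|Z_\lambda\|$ then never equals $1$, and it is less than $1$ at $\lambda=1$. If $\Phi<0$, one singular value of $\beta Z_{-1}$ exceeds $1$. $\square$

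The next lemma passes from these $2\times2$ estimates to the whole matrix by a weighted form of Schur's test.

**Lemma 2.9.** *Let $0<\omega<2$. Suppose that the data in Definition 2.5 satisfy (5), and put*

$$l_i=\frac{(\bar L^Tu)_i}{\beta u_i},\qquad v_i=\frac{(\bar Vz)_i}{\beta z_i}.$$

*Let $m_i,d_i$ be associated with $(l_i,v_i)$. If $\Phi(s^2,m_i,d_i)>0$ for every $i$, then every member of $\mathcal D(S)$ is convergent.*

*Proof.* Let $|\lambda|=1$ and let $w=\binom pq$ satisfy (9). Write $\mathcal T_\lambda w=\binom yx$, so that $|p|\le\bar L|y|+\bar C|x|$ and $|q|\le\bar V|x|$. The Cauchy–Schwarz inequality and the first part of (5) give

$$|p_i|^2\le\beta(1-v_i)z_i\sum_j\frac{\bar L_{ij}|y_j|^2+\bar C_{ij}|x_j|^2}{z_j},\qquad
|q_i|^2\le\beta v_iz_i\sum_j\frac{\bar V_{ij}|x_j|^2}{z_j}.$$

We may therefore define $a_i=(p_i/\sqrt{1-v_i},\,q_i/\sqrt{v_i})^T$, with $0/0=0$. The second part of (5) yields

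$$\begin{aligned}
\sum_i\frac{u_i}{z_i}\|a_i\|^2
&\le\beta\sum_j\frac{(\bar L^Tu)_j|y_j|^2+((\bar V+\bar C)^Tu)_j|x_j|^2}{z_j}\\
&\le\beta^2\sum_j\frac{u_j}{z_j}\big(l_j|y_j|^2+(1-l_j)|x_j|^2\big)
=\beta^2\sum_j\frac{u_j}{z_j}\|Z_\lambda(l_j,v_j)a_j\|^2.
\end{aligned}$$

By Lemma 2.8, every $a_j$ is zero. Hence $w=0$, and Lemmas 2.7 and 2.3 complete the proof. $\square$

**Lemma 2.10.** *Let $0<\beta<1$, $0\le\varepsilon\le\beta$ and $\delta=\varepsilon/\beta$. Then $0\le\tau<1$, and the following hold.*

(a) *If $t>\tau$, then $\Phi(t,m,d)>0$ for all $l,v\in[0,1]$ with $d\le\delta$.*

(b) *If $0<t<\tau$, then $\Phi(t,m,d)<0$ for some $l,v\in[0,1]$ with $d=\delta$.*

(c) *We have $\tau(\beta,\beta)=\max\{0,2\beta-1\}$. If $\beta>1/2$ and $\varepsilon<\beta$, then $\tau(\beta,\varepsilon)<2\beta-1$.*

*Proof.* With $a=\min\{l,v\}\in[0,1-d]$, we have $m=d+2a(1-d-a)$. Thus, for fixed $d$, the range of $m$ is $[d,(1+d^2)/2]$. By the second form of (12), the minimum of $\Phi$ over pairs with $d=\delta$ is

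$$f(t)=\operatorname{dist}(t,[t_1,t_2])^2+4(1-\beta^2)t-4\beta^2\varepsilon^2,$$

where $t_1=1-\beta^2-\varepsilon^2$ and $t_2=1-2\beta\varepsilon$. The function $f$ is convex on $\mathbb R$ and strictly increasing on $[t_1,\infty)$. Replacing the distance by $|t-t_1|$ gives

$$f(t)\le f_1(t):=\big(t+(1-\varepsilon)^2-\beta^2\big)\big(t+(1+\varepsilon)^2-\beta^2\big),$$

with equality for $t\le t_1$.

If $\beta+\varepsilon\le1$, then $t_1>0$ and $f=f_1>0$ on $(0,t_1]$. Hence $f>0$ on $(0,\infty)$.

If $\beta+\varepsilon>1$, then $f(0)\le f_1(0)<0$, while $f(1)=4(1-\beta^2)>0$. Thus the largest zero $t_0$ of $f$ lies in $(0,1)$, with $f<0$ on $[0,t_0)$ and $f>0$ on $(t_0,\infty)$. For $j=1,2$, we have $t_0\le t_j$ exactly when $f(t_j)\ge0$. Here

$$f(t_1)=4\big((1-\beta^2)^2-\varepsilon^2\big),\qquad f(t_2)=4\big((1-\beta^2)(1-2\beta\varepsilon)-\beta^2\varepsilon^2\big).$$

On the three intervals cut out by $t_1$ and $t_2$, the function $f$ equals, in order,

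$$f_1(t),\qquad 4(1-\beta^2)t-4\beta^2\varepsilon^2,\qquad t^2+2(1-2\kappa)t+1-4\beta\varepsilon.$$

Solving for $t_0$ gives the last three lines of (7). Hence $t_0=\tau$, which proves (b).

For (a), let $d\le\delta$. If $t\ge1$, the first form of (12) gives $\Phi\ge(1+t)^2-4\beta^2t>0$. Suppose that $\tau<t<1$. If $m\ge\delta$, then $m\in[\delta,(1+\delta^2)/2]$, so $\Phi(t,m,d)\ge\Phi(t,m,\delta)\ge f(t)>0$. If $m<\delta$, the first form of (12) gives $\Phi(t,m,d)\ge\Phi(t,\delta,\delta)\ge f(t)>0$.

When $\varepsilon=\beta$, we have $f=f_1$, and the first statement of (c) follows. When $\varepsilon<\beta$, every pair with $d=\delta$ has $m<1$. For $t=2\beta-1>0$, (12) then gives $f(t)>(1+t)^2-4\beta^2=0$, so $\tau<t$. $\square$

We can now prove the main theorem.

**Theorem 2.11.** *Let $0<\beta<1$ and $0\le\varepsilon\le\beta$, and consider the SSOR-like multisplitting method with preweighting.*

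(a) *If $S$ has type $(\beta,\varepsilon)$ and $0<\omega<\hat\omega(\beta,\varepsilon)$, then the method is well defined and $\rho(H_0)<1$. The same holds for every member of $\mathcal D(S)$.*

(b) *If $\hat\omega(\beta,\varepsilon)<\omega<2$, then for every $\ell\ge1$ there is a real $H$-matrix with $\alpha=\beta$ and a standard splitting of type $(\beta,\varepsilon)$ for which $H_0$ has a real eigenvalue at most $-1$.*

*Proof.* The inequality $\omega<\hat\omega$ is equivalent to $s^2>\tau$, and (6) says that $d_i\le\varepsilon/\beta$. Thus (a) follows from Lemmas 2.9 and 2.10(a).

For (b), Lemmas 2.10(b) and 2.8 provide $l,v\in[0,1]$ such that $|l-v|=\varepsilon/\beta$ and $g:=\|Z\|>1/\beta$, where $Z=Z_{-1}(l,v)$. Choose $\theta\in(0,1)$ with

$$\zeta:=\beta(1-\theta)g>1.$$

We first specify the moduli of the entries. Let $N\ge6$ be even. Put $k(i)=1$ for odd $i$ and $k(i)=2$ for even $i$. Define the $N\times N$ matrix $\Pi$ by

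$$\operatorname{diag}(\Pi_{i,i-1},\Pi_{i,i+1})=\Lambda_{k(i)},$$

with indices modulo $N$ and all other entries zero. All its row and column sums equal $1$. Let $\bar L$ and $\bar V$ be the strictly lower and upper triangular parts of

$$\bar J=\beta(1-\theta)\Pi+\frac{\beta\theta}{N-1}(\mathbf 1\mathbf 1^T-I).$$

With $\bar C=0$ and $u=z=\mathbf 1$, equality holds in (5). The left side of (6) is $(1-\theta)\varepsilon$ for $1<i<N$, and it is zero for $i=1,N$.

Next we construct a solution of (9) at $\lambda=-1$. Write $T=T_{-1}$ and $\Sigma=\operatorname{diag}(1,-1)$. Take real unit vectors $a,a'$ with $Za=ga'$ and $Z^Ta'=ga$. The vectors $w_1=\Lambda_1^{1/2}a$ and $w_2=\Sigma\Lambda_2^{1/2}a'$ are nonzero. Since $T\Sigma=\Sigma T^T$ by (13),

$$\Lambda_2Tw_1=g\Sigma w_2,\qquad \Lambda_1Tw_2=g\Sigma w_1. \tag{14}$$

We have $|Tw_1|+|Tw_2|>0$. Indeed, if a component of $Tw_2$ vanishes, then so does that component of $w_1$. In that case both components of $Tw_1$ are nonzero, because $T$ has no zero entry.

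Put $c_i=\zeta^{\min\{i,N-i\}}$, and define

$$\binom{p_i}{q_i}=c_iw_{k(i)}\quad(1<i<N),\qquad \binom{p_1}{q_1}=\binom0R,\qquad \binom{p_N}{q_N}=\binom R0.$$

Let $\binom{y_i}{x_i}=T\binom{p_i}{q_i}$. Since $T$ has no zero entry, we can fix $R>0$, independently of $N$, so that

$$\binom{|y_i|}{|x_i|}\ge c_i|Tw_{k(i)}|\qquad(1\le i\le N).$$

For $1<i<N$, we have $c_{i\pm1}\ge c_i/\zeta$. Hence (14) gives

$$\binom{(\bar L|y|)_i}{(\bar V|x|)_i}\ge\beta(1-\theta)\frac{c_i}{\zeta}\Lambda_{k(i)}|Tw_{3-k(i)}|=c_i|w_{k(i)}|=\binom{|p_i|}{|q_i|}.$$

For the two end rows, retain only columns $N/2$ and $N/2+1$. This gives

$$\binom{(\bar L|y|)_N}{(\bar V|x|)_1}\ge\frac{\beta\theta\,\zeta^{N/2-1}}{N-1}\big(|Tw_1|+|Tw_2|\big).$$

Both components exceed $R$ when $N$ is large. For such an $N$, we have $|p|\le\bar L|y|$ and $|q|\le\bar V|x|$.

It remains to choose signs. Formula (11) gives real matrices $L',V'$ with $|L'|\le\bar L$, $|V'|\le\bar V$ and

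$$\det\big(I-\operatorname{diag}(L',V')\mathcal T_{-1}\big)=0.$$

This determinant is real and affine in each entry of $L'$ and $V'$. Its minimum over the real box $|L'|\le\bar L$, $|V'|\le\bar V$ is therefore nonpositive and is attained at a vertex $(L_1,V_1)$, where $|L_1|=\bar L$ and $|V_1|=\bar V$.

Take $A_1=I-L_1-V_1$ and $A=\operatorname{diag}(A_1,I_\ell)$. Then $\alpha=\beta$, and the standard splitting has type $(\beta,\varepsilon)$. The matrix $H_0$ is block diagonal; let $H$ be its first block. At $\lambda=-1$ we have $\nu<0$, and $\det B_1=\sigma^{-N}$. By (8), the determinant at the chosen vertex equals $(|\nu|/\sigma)^N\det(I+H)$. Thus $\det(I+H)\le0$, and $H$ has a real eigenvalue at most $-1$. $\square$

The matrices in (b) have no coupling between blocks, so the bound is also sharp for the ordinary SSOR method.

**Corollary 2.12.** *Let $A$ be an $H$-matrix.*

(a) *The SSOR-like method converges for $0<\omega<\omega_{NV}(\alpha)$.*

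(b) *If $A$ is irreducible and structurally symmetric, $\alpha>1/2$, and the splitting is standard, then the method converges on an interval $(0,\hat\omega)$ with $\hat\omega>\omega_{NV}(\alpha)$.*

(c) *If $S$ has a type with $\beta+\varepsilon\le1$, then the method converges for all $0<\omega<2$. In particular, this holds if $|A|$ is symmetric and the splitting is standard.*

*Proof.* Apply Theorem 2.11(a) and Lemma 2.10(c) to the three parts of Example 2.6. For (a), let $\beta$ decrease to $\alpha$. $\square$

Since $2\alpha-1<\alpha^2$, part (a) already improves the SSOR-like part of Theorem 2.1 for every $0<\alpha<1$.

Theorem 2.11 is sharp over all splittings of a given type. The following criterion is exact for each individual equimodular class. The use of diagonal scalings and duality comes from the theory of the structured singular value [5], where the scaling bound is known to be exact for nonnegative matrices [4]. Here $\mathcal T_\lambda$ need not be nonnegative, and exactness comes from its $2\times2$ structure. The rank-one reduction is of the kind used for quadratic programs on acyclic graphs [3].

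**Theorem 2.13.** *Let $A$ be an $H$-matrix and $0<\omega<2$. The SSOR-like method converges for every member of $\mathcal E(S)$ if and only if, for each $|\lambda|=1$, there are positive diagonal matrices $X,Y$ of order $2n$ with*

$$\mathcal N^TX\mathcal N\prec Y,\qquad \mathcal T_\lambda^*Y\mathcal T_\lambda\prec X. \tag{15}$$

*Proof.* Fix $\lambda$ and write $\mathcal T=\mathcal T_\lambda$. By Lemmas 2.3 and 2.7, it suffices to show that (15) is solvable exactly when (9) has no nonzero solution. If both had solutions, then $a=\mathcal Tw$ would give the contradiction

$$w^*Xw\le|a|^T\mathcal N^TX\mathcal N|a|\le a^*Ya<w^*Xw.$$

Suppose that (15) has no solution. The pairs $(Y-\mathcal N^TX\mathcal N,\ X-\mathcal T^*Y\mathcal T)$, with $X,Y$ nonnegative and diagonal, form a convex cone. It contains no pair of positive definite matrices, since such a pair would force $X,Y\succ0$. By separation, there are positive semidefinite matrices $Q_1,Q_2$, not both zero, such that

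$$\operatorname{tr}\big(Q_1(Y-\mathcal N^TX\mathcal N)\big)+\operatorname{tr}\big(Q_2(X-\mathcal T^*Y\mathcal T)\big)\le0$$

for all these $X,Y$. Consequently, for every $j$,

$$(Q_1)_{jj}\le(\mathcal TQ_2\mathcal T^*)_{jj},\qquad (Q_2)_{jj}\le(\mathcal NQ_1\mathcal N^T)_{jj}. \tag{16}$$

In particular, $Q_2\ne0$. Put $a_j=\sqrt{(Q_1)_{jj}}$. Since $|Q_1|\le aa^T$, we have $(Q_2)_{jj}\le(\mathcal Na)_j^2$.

For $1\le i\le n$, let $R$ be the principal submatrix of $Q_2$ on $\{i,n+i\}$. The corresponding submatrix of $\mathcal TQ_2\mathcal T^*$ is $T_\lambda RT_\lambda^*$. With the diagonal of $R$ fixed, the two diagonal entries of $T_\lambda RT_\lambda^*$ are real affine functions of $R_{12}\in\mathbb C$. Two closed half-planes through the origin share a nonzero vector, so there is a direction in which neither entry decreases. Move $R_{12}$ in that direction until $|R_{12}|^2=R_{11}R_{22}$. The resulting Hermitian matrix has the form $\binom{w_i}{w_{n+i}}\binom{w_i}{w_{n+i}}^*$.

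Doing this for all $i$ produces $w\ne0$ with $|w_j|^2=(Q_2)_{jj}$ and, by (16), $|\mathcal Tw|\ge a$. Hence $|w|\le\mathcal Na\le\mathcal N|\mathcal Tw|$. $\square$

## 3. Application to a parallel preconditioner

For Krylov subspace methods, Han and Yun [9] use the $k$-step preconditioner

$$P_k=\sum_{i=0}^{k-1}H_0^iG_0,\qquad P_kA=I-H_0^k.$$

For the SSOR-like method, a Schwarz lemma argument turns Theorem 2.11 into a bound for the spectrum of $P_kA$.

**Theorem 3.1.** *Let $S$ have type $(\beta,\varepsilon)$, let $\beta<\eta<1$, and suppose that $0<\omega<\hat\omega(\beta/\eta,\varepsilon/\eta)$. Then*

$$\rho(H_0)\le\varrho:=\frac{\eta+(\omega-1)^2}{1+\eta(\omega-1)^2}<1,$$

*and every eigenvalue of $P_kA$ lies within $\varrho^k$ of $1$. If $\beta+\varepsilon<1$, these conclusions hold with $\eta=\beta+\varepsilon$ for all $0<\omega<2$.*

*Proof.* The quadruple $S/\eta$ has type $(\beta/\eta,\varepsilon/\eta)$. By Theorem 2.11(a), $\zeta S$ is convergent for all complex $\zeta$ with $|\zeta|\le1/\eta$. Its iteration matrix $H(\zeta)$ satisfies $H(0)=r^2I$. Thus

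$$F(\zeta)=\zeta^{-1}\big(H(\zeta)-r^2I\big)\big(I-r^2H(\zeta)\big)^{-1}$$

is holomorphic near this closed disc, and $\rho(F(\zeta))\le\eta$ on its boundary. The maximum principle gives $|\operatorname{tr}F(1)^j|\le n\eta^j$ for all $j$. Hence $\operatorname{tr}(I-tF(1))^{-1}$ has no pole in $|t|<1/\eta$, so $\rho(F(1))\le\eta$.

Every eigenvalue of $H_0$ therefore has the form $(a+r^2)/(1+r^2a)$ with $|a|\le\eta$, and its modulus is at most $\varrho$. For the last statement, let $\eta$ decrease to $\beta+\varepsilon$ and use the first line of (7). $\square$

## 4. Numerical examples

Table 1 evaluates the bound of Theorem 2.11. When $\beta=\alpha$, its second and third columns are the bounds of Theorems 2.1 and 2.2.

TABLE 1. Earlier bounds and values of $\hat\omega(\beta,\varepsilon)$

| $\beta$ | $2/(1+\beta)$ | $\omega_{NV}(\beta)$ | $\varepsilon=0.2$ | $\varepsilon=0.1$ | $\varepsilon=0.05$ | $\varepsilon=0.01$ |
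|---|---|---|---|---|---|---|
| 0.90 | 1.0526 | 1.0557 | 1.4155 | 2 | 2 | 2 |
| 0.95 | 1.0256 | 1.0263 | 1.2434 | 1.5335 | 2 | 2 |
| 0.99 | 1.0050 | 1.0051 | 1.0274 | 1.1752 | 1.4805 | 2 |

The model equations of [9] have the form

$$-\psi_{xx}-\psi_{yy}+(c_1\psi)_x+(c_2\psi)_y=g$$

on the unit square, with Dirichlet boundary conditions. We use centered differences with mesh size $h$. If $Q$ is the east or west neighbor of a grid point $P$, then $J_{PQ}=\frac14(1\mp hc_1(Q)/2)$, respectively. The north and south entries use $c_2$ in the same way. The ordering and block partition are arbitrary, and the splitting is standard. Let $J_0$ be the Jacobi matrix for $c_1=c_2=0$. It is symmetric and has spectral radius $\cos\pi h$, with a Perron vector $z_0>0$.

**Example 4.1.** Let $c_1=10(x+y)$, $c_2=10(x-y)$ and $h\le1/15$. Put $\varphi=5x^2+10xy-5y^2$. For neighboring points, let $t=(\varphi(Q)-\varphi(P))/2$. Then $|t|\le10h$ and

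$$4J_{PQ}=1-t\mp\tfrac52h^2>0,$$

with the minus sign for horizontal neighbors and the plus sign for vertical ones. Let $X=\operatorname{diag}(e^{\varphi(P)/2})$. Since $1-t^2\le(1-t)e^t\le1$ and $e^{10h}<2$,

$$(1-105h^2)XJ_0X^{-1}\le J\le\bar J:=\big(1+\tfrac52h^2e^{10h}\big)XJ_0X^{-1}.$$

Split $\bar J$ according to the same positions as $J$, and take $z=Xz_0$ and $u=X^{-1}z_0$. Then (5) and (6) hold with $\varepsilon=0$ and

$$\beta=\big(1+\tfrac52h^2e^{10h}\big)\cos\pi h\le\exp\Big(\tfrac{h^2}{2}\big(5e^{2/3}-\pi^2\big)\Big)<1.$$

Thus the SSOR-like method converges for every $0<\omega<2$. On the other hand, $\alpha\ge1-110h^2$. For the mesh sizes $h\le1/258$ used in [9], both $2/(1+\alpha)$ and $\omega_{NV}(\alpha)$ are less than $1.001$.

**Example 4.2.** Let $c_1=10e^{xy}$ and $c_2=10e^{-xy}$. For small $h$ we have $J\ge0$. Take $z_P=e^{5(x+y)}$ and $u_P=1/z_P$. Taylor expansion gives, uniformly in $P$,

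$$\frac{(Jz)_P}{z_P}\le1+\frac{h^2}{4}\big(50-5(c_1+c_2)-\partial_xc_1-\partial_yc_2\big)+O(h^4),$$

$$\frac{(J^Tu)_P}{u_P}\le1+\frac{h^2}{4}\big(50-5(c_1+c_2)\big)+O(h^4).$$

Since $c_1+c_2\ge20$ and $\partial_xc_1+\partial_yc_2\ge-10$, condition (5) holds with $\bar J=J$ and $\beta=1-9h^2$ for small $h$.

In Lemma 2.9, both $l_i$ and $v_i$ equal $j/4+O(h)$, where $j$ is the number of later neighbors in the same block. Hence, for fixed $\omega$,

$$\Phi(s^2,m_i,d_i)=(a_i-s^2)^2+O(h),\qquad a_i\in\{0,\tfrac14,1\}.$$

This is positive for small $h$ if $\omega\ne1,4/3$, and $\omega=1$ is covered by Corollary 2.12(a). Thus, for each fixed $\omega\in(0,2)\setminus\{4/3\}$, the SSOR-like method converges on all sufficiently fine meshes. The bounds of Theorems 2.1 and 2.2 tend to $1$, because $J\ge(1-14h)J_0$.

## 5. Concluding remarks

For the SSOR-like method, the bound $2/(1+\alpha)$ has been replaced by $\hat\omega(\beta,\varepsilon)$, which is best possible for every type $(\beta,\varepsilon)$. The Neumaier–Varga bound is the extreme case $\varepsilon=\beta$. All splittings of a given type converge throughout $0<\omega<2$ exactly when $\beta+\varepsilon\le1$. Theorems 2.4 and 2.13 give exact criteria for a single equimodular class.

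These results concern the block multisplittings of Section 2, not arbitrary weighting matrices. Theorem 2.11 does not decide the endpoint $\omega=\hat\omega(\beta,\varepsilon)<2$, and its sharpness statement allows the order of the matrix to grow. The value of $\omega$ that gives the fastest convergence for a particular matrix is not determined here.
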